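# A Nearest-Point Proof of the Bounds on Boundary Samples for Neural Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Mehrotra, Mohan and Ranka showed, in their model of learning, that $\Omega(\min(n,d)\cdot M)$ boundary samples are needed to classify $M$ clusters with a network that has $d$ inputs and $n$ nodes in its first hidden layer. The theorem behind this estimate bounds the ratio of hyperplane segments to regions from both sides. We prove that theorem, with the same constants, without induction and without evaluating either number. The key observation is that, of two neighboring regions, at least one comes nearest to the origin on the hyperplane between them.

## 1 Introduction

The nodes in the first hidden layer of a threshold network cut the input space into regions, and the later layers assign classes to those regions. Training has to locate the pieces of hyperplane that separate one region from the next. It is therefore natural to measure the size of a learning task by the number of these pieces, called *hyperplane segments*.

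Mehrotra, Mohan and Ranka [10] take the number of boundary samples needed to be proportional to the number $A$ of segments. The number of clusters that can be separated is at most the number $R$ of regions, so their problem is to estimate $A/R$. They solve recurrences for $R$, deduce formulas for $A$, and compare the resulting sums. In this paper, we obtain each estimate by looking at a single point of each region.

### 1.1 Main Results

Section 2 treats the configurations of [10], Section 3 removes the assumption of general position, and Section 4 deduces the sample bounds. Proofs are collected in the appendix and use no result from the references. **The proof of the main theorem is Section 6.1.** The results are as follows.

1. For $n$ hyperplanes in $k$ parallel groups, otherwise in general position in $d$ dimensions,
$$\frac{\min(k,d)}{2}\le\frac AR\le\min\Big(k,\,d,\,\frac n2\Big).$$
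This is the main theorem. It contains Theorems 1 and 5 of [10], which have separate proofs there.
2. The same construction gives the exact values of $R$ and $A$, although the bounds no longer depend on them.
3. The bounds hold for arbitrary hyperplanes when $\min(k,d)$ is replaced by the rank of the normals.
4. In the model of [10], the sample bound $\Omega(\min(n,d)\cdot M)$ follows at once.

These statements are known. Our contribution is the simpler proof.

### 1.2 Related Work

In [10], the case $k=n$ is handled by binomial estimates in three ranges of $n$. The general case uses nested inductions to express $R$ and $A$ in elementary symmetric polynomials, followed by an inequality between those polynomials.

Fukuda, Saito, Tamura and Tokuyama [3] proved $A\le dR$ for every arrangement of hyperplanes. The inequality also follows from the density bound of Haussler, Littlestone and Warmuth for one-inclusion graphs [6]. Aoki, Imai and Imai [2] state a stronger result on arboricity, whose proof we have not examined.

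The simplest earlier proof of $A\le dR$ that we know is by deletion and restriction, the method Gaines and Bi [4] use for ReLU networks. One inserts a hyperplane, forms the arrangement induced on it, and matches the regions and segments of that arrangement with the old regions and segments that are split. An induction on both $n$ and $d$ finishes the argument. Our proof replaces the induced arrangement, the two recurrences and the induction by one use of convexity. It also says explicitly which region accounts for each segment.

Representing a region by an extreme point is an old idea. The classical choice is the lowest vertex [9, Section 6.1], and Rubinstein and Rubinstein [11] use the associated sweep for sample compression. That choice needs a generic direction and a separate treatment of regions with no lowest point. The point nearest to the origin needs neither.

Nearest points of regions were used by Lofano and Paolini [8] and by Kabluchko [7] to interpret the coefficients of the characteristic polynomial. This is the work closest to ours in method. For a generic origin, our Lemma 1 is implicit in the ordering of regions by distance in [8], and the count of regions in our Theorem 2 is a special case of both papers. We point out that the lemma has an immediate proof for any origin, and that it alone gives the upper bound. Related ideas are the orientation of cubes by strictly convex functions [5] and the leave-one-out bound by essential support vectors [12].

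For the lower bound we use the standard fact that every region has a corner; compare [4, Theorem 3.5] and [1, Lemma 2.4]. We include the short argument and claim no novelty for it.

## 2 Groupwise Intersecting Hyperplanes

### 2.1 Regions (R) and Hyperplane Segments (A)

Let $H_i=\{x:f_i(x)=0\}$, for $1\le i\le n$, be distinct hyperplanes in $\mathbb R^d$, where $n,d\ge1$ and the $f_i$ are affine functions. Each sign vector $s\in\{+1,-1\}^n$ taken by $(f_1,\dots,f_n)$ at some point defines a *region*
$$C=\{x: s_if_i(x)\ge0\text{ for all }i\}.$$
Regions are thus closed and convex. Two regions are *neighbors across $H_j$* if their sign vectors differ only in position $j$.

A *segment* of $H_j$ is one of the pieces into which the other hyperplanes cut it. In other words, it is a nonempty set obtained by requiring $f_j=0$ and prescribing a nonzero sign for every other $f_i$. (For $d=1$, a segment is a point, so $A=n$.)

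Stepping off a segment to either side gives two neighbors. Conversely, the straight path between interior points of two neighbors crosses a segment with their common signs. Segments therefore correspond one-to-one to pairs of neighbors. Writing $\deg C$ for the number of neighbors of $C$, we have
$$2A=\sum_C\deg C. \tag{1}$$

### 2.2 Bounds for the Ratio A/R

Suppose that the hyperplanes form $k$ groups of sizes $p_1,\dots,p_k\ge1$, that those within a group are parallel, and that they are otherwise in *general position*:

- any $d$ or fewer hyperplanes from different groups have linearly independent normals;
- no $d+1$ hyperplanes have a common point.

This is the setting of [10], whose recurrence for $R$ presupposes general position. Some such condition is necessary: three planes through one line in $\mathbb R^3$ give $A/R=1<3/2$.

Put $m=\min(k,d)$. Hyperplanes through a common point belong to different groups, so **no point lies on more than $m$ hyperplanes**.

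For each region $C$, let $x_C$ be its point nearest to the origin. This point exists and is unique because $C$ is nonempty, closed and convex.

**Lemma 1** If $C$ and $D$ are neighbors across $H$, then $H$ contains $x_C$ or $x_D$.

Every segment can therefore be charged to a nearest point lying on its hyperplane. This gives the upper bound $m$ in the main theorem.

**Theorem 1**
$$\frac m2\le\frac AR\le\min\Big(m,\frac n2\Big).$$

Theorem 5 of [10] is the pair of bounds $m/2\le A/R\le m$. When every group has one member, $k=n$ and we obtain
$$\frac{\min(n,d)}2\,R\le A\le\frac{\min(n,2d)}2\,R. \tag{2}$$

Theorem 1 of [10] states (2) for the largest values $R(n,d)$ and $A(n,d)$ that $n$ hyperplanes can achieve. A small perturbation puts any hyperplanes in general position with $k=n$. It loses no sign vector, and hence no pair of neighbors. Both maxima are thus attained where (2) holds, and taking maxima in (2) gives that theorem.

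### 2.3 Exact Values of R and A

Let $S_i$ be the number of ways to choose $i$ hyperplanes from different groups. This is the coefficient of $t^i$ in $\prod_j(1+p_jt)$.

**Theorem 2**
$$R=\sum_{i=0}^m S_i,\qquad A=\sum_{i=1}^m iS_i.$$

For $k\le d$, these are the value and the derivative of $\prod_j(1+p_jt)$ at $t=1$. We thus recover Theorems 2 and 3 and Corollaries 1–3 of [10]. This also confirms that Theorem 1 concerns exactly the quantities studied there. For example, groups of $3$, $2$ and $2$ lines in the plane give $R=1+7+16=24$ and $A=7+32=39$.

## 3 Arbitrarily Intersecting Hyperplanes

Without general position, a nearest point may lie on many hyperplanes. The charging argument still applies if we first give each hyperplane a small thickness.

**Theorem 3** For any $n$ distinct hyperplanes whose normals span a space of dimension $r$,
$$\frac r2\le\frac AR\le\min\Big(r,\frac n2\Big).$$

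In particular, the method proves $A\le dR$ for every arrangement.

## 4 Number of Samples Required

The passage from geometry to learning in [10] rests on two premises, which we adopt.

- The $M$ clusters are separated into different regions, so $R\ge M$.
- The number $N$ of boundary samples needed is proportional to the number of segments: $N=cA$, where $c>0$ is the number needed per segment.

These premises define the model. They are not theorems, either in [10] or here.

**Corollary 1** In this model, and in the setting of Section 2.2,
$$N\ge\frac c2\,\min(k,d)\,M.$$

Indeed, Theorem 1 gives $N=cA\ge cmR/2\ge cmM/2$.

For $k=n$ and constant $c$, this is the bound $\Omega(\min(n,d)\cdot M)$. If $k\ge d$ and each segment needs $\Omega(d)$ samples, it becomes $\Omega(Md^2)$. When there are parallel groups, $k$ cannot be replaced by $n$, since $n$ parallel hyperplanes have $n+1$ regions and only $n$ segments.

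The estimate has the right order for a smallest network. Suppose that $k=n$ and $R(n-1,d)<M\le R$. One more hyperplane at most doubles the number of regions, so $R<2M$. Theorem 1 then gives $N<2c\min(n,d)\,M$.

## 5 Concluding Discussion

The quantity $\min(k,d)$ appears in both bounds because it is the largest number of hyperplanes through one point. Every region contains a point on that many hyperplanes, which gives the lower bound. Its nearest point lies on at most that many, which gives the upper bound. The sizes of the groups play no part in either argument, so the recurrences and the estimates for symmetric polynomials can be omitted.

## 6 Appendix

Section 6.1 proves the main theorem. It does not depend on the two later sections, which prove the supplementary results.

### 6.1 Bounds for A/R

**Lemma 1:** If $C$ and $D$ are neighbors across $H$, then $H$ contains $x_C$ or $x_D$.

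**Proof:** Say $|x_D|\le|x_C|$, and suppose that $x_C\notin H$. Then $x_C\notin D$, so $x_C\ne x_D$. Take a short step from $x_C$ towards $x_D$. We remain in $C$, because we do not reach $H$ and both points satisfy all the other inequalities of $C$. But the step follows a chord into the interior of the ball $|x|\le|x_C|$, contradicting the choice of $x_C$. □

**Theorem 1:** $\ m/2\le A/R\le\min(m,n/2)$.

**Proof:**

*Upper Bound:* By Lemma 1, we can charge each segment to one of its two regions whose nearest point lies on the segment's hyperplane. A region $C$ is charged at most once for each hyperplane through $x_C$, hence at most $m$ times. So $A\le mR$. Also $\deg C\le n$, so (1) gives $2A\le nR$.

*Lower Bound:* By (1), it suffices to show that every region $C$ has at least $m$ neighbors. Choose $x\in C$ on as many hyperplanes as possible, and let $T$ be the set of these hyperplanes.

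If $|T|<m$, take a hyperplane from a group not represented in $T$. By independence of the normals, it has a point $y$ that lies on every member of $T$. Walk from $x$ towards $y$ until we first meet a hyperplane outside $T$. We are still in $C$ and on more hyperplanes than before, a contradiction. Hence $|T|=m$.

Since the normals in $T$ are independent, a short step from $x$ can put us strictly on any prescribed sides of the members of $T$, while changing no other sign. So $C$ has a neighbor across each of these $m$ hyperplanes. □

### 6.2 Evaluating R and A

**Theorem 2:** $\ R=\sum_{i=0}^mS_i$ and $A=\sum_{i=1}^m iS_i$.

**Proof:** Let $\mathcal T$ consist of the sets of hyperplanes that have a common point, including the empty set. By general position, these are the sets of at most $m$ hyperplanes from different groups. So $\mathcal T$ has $S_i$ members of size $i$ for $0\le i\le m$.

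For $T\in\mathcal T$, the intersection $L_T$ of its members has dimension $d-|T|$, where $L_\emptyset=\mathbb R^d$. These flats are distinct, since $L_T=L_U$ forces $|T\cup U|=|T|=|U|$. The orthogonal projections onto them are therefore distinct affine maps, and we may place the origin at a point whose projections $y_T\in L_T$ are all different.

With this choice, $y_T$ lies on no hyperplane $H\notin T$, for otherwise $y_T=y_{T\cup\{H\}}$. Since $y_T$ is perpendicular to $L_T$, we can write
$$y_T=\sum_{H_i\in T}\lambda_i\nabla f_i.$$
No $\lambda_i$ is zero, for otherwise $y_T=y_{T\setminus\{H_i\}}$.

*Regions:* Let $T(C)$ be the set of hyperplanes through $x_C$. The region $C$ contains a neighborhood of $x_C$ in $L_{T(C)}$, so $x_C=y_{T(C)}$.

Conversely, fix $T\in\mathcal T$. The point $y_T$ lies in one region for each choice of the signs $s_i$ with $H_i\in T$. It is the nearest point of such a region $C$ exactly when
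$$\langle y_T,\,x-y_T\rangle=\sum_{H_i\in T}\lambda_if_i(x)\ge0\quad\text{for all }x\in C.$$
For $x\in C$ near $y_T$, the numbers $s_if_i(x)$ with $H_i\in T$ independently take all small nonnegative values. The condition therefore holds exactly when each $s_i$ is the sign of $\lambda_i$. Hence $C\mapsto T(C)$ is a bijection onto $\mathcal T$, and $R=\sum_{i=0}^m S_i$.

*Segments:* By the last step of Section 6.1, $C$ has a neighbor across each member of $T(C)$. If $C$ and $D$ are neighbors across $H$, then $H$ belongs to $T(C)$ or $T(D)$ by Lemma 1. It cannot belong to both: then $x_C$ and $x_D$ would both lie in $C\cap D$, so they would coincide, giving $T(C)=T(D)$. Hence $A=\sum_C|T(C)|=\sum_{i=1}^m iS_i$. □

### 6.3 Bounds Without General Position

**Theorem 3:** If the normals span a space of dimension $r$, then $r/2\le A/R\le\min(r,n/2)$.

**Proof:**

*Upper Bound:* The bound $n/2$ follows from (1) as before. Choose $\varepsilon_1,\dots,\varepsilon_n>0$ so small that, for every region $C$ with sign vector $s$, the set
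$$C'=\{x:s_if_i(x)\ge\varepsilon_i\text{ for all }i\}$$
is nonempty. Any $r+1$ of the $f_i$ satisfy an identity $\sum b_if_i=b$, with constants $b_i$ not all zero. Fix one such identity for each $(r+1)$-subset, and choose the $\varepsilon_i$ to avoid the finitely many equations $\sum\pm b_i\varepsilon_i=b$. Then no point satisfies $|f_i|=\varepsilon_i$ for more than $r$ indices.

Let $z_C$ be the point of $C'$ nearest to the origin. Suppose that $C$ and $D$ are neighbors across $H_j$, with $|z_D|\le|z_C|$. If $|f_j(z_C)|>\varepsilon_j$, a short step from $z_C$ towards $z_D$ stays in $C'$ and decreases the norm, as in Lemma 1. So $|f_j(z_C)|=\varepsilon_j$, and we charge the segment to $C$. Each region is charged at most $r$ times, giving $A\le rR$.

*Lower Bound:* Suppose that a region $C$ has fewer than $r$ neighbors. Then some vector $v$ is parallel to every hyperplane across which $C$ has a neighbor, but is not parallel to all $n$ hyperplanes.

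Take a line with direction $v$ through an interior point of $C$, avoiding every $H_i\cap H_j$ with $i\ne j$. This is possible because the excluded lines lie in finitely many proper affine subspaces. The line crosses some hyperplane, so it leaves $C$. It does so across a single hyperplane, not parallel to $v$, and enters a neighbor of $C$. This contradicts the choice of $v$. Hence $\deg C\ge r$ for every $C$, and (1) gives $2A\ge rR$. □
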